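# A Short Proof of the Discrete Maximum Principle with State-Dependent Control Region

Claude

*Autonomous unpublished manuscript*

An elementary proof is given of Doležal's maximum principle for discrete systems with state constraints and a state-dependent control region. The hypotheses are the original ones: continuously differentiable data, directional convexity, conical approximations of the first kind to the state constraints, and locally smooth selections. The proof consists of a finite cover of the unit sphere followed by the minimization of one explicit function on a cube. It uses no fixed-point, separation or implicit function theorem and assumes no multiplier rule. The versions for constraints given by equalities and inequalities are derived as well, under linear independence conditions on the constraint gradients.

## 1. INTRODUCTION

This paper gives a short and self-contained proof of the main result of Doležal [1, Theorem 3]. That result is a maximum principle for smooth, directionally convex discrete systems. The control region may depend on the state, provided that a locally smooth selection passes through each point of its graph. The state constraints need only have conical approximations of the first kind. None of the constraining sets has to be closed or to have interior points.

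The proof in [1] has two parts. One is the multiplier theorem of Canon, Cullum and Polak [2], which is quoted there and rests on the Brouwer fixed-point theorem. The other is the construction of a conical approximation to a relaxed constraint set, with an approximating map and its remainder estimates. Boltjanskij's earlier treatment [3] by the method of tents is similar and needs stronger assumptions.

Other approaches to discrete maximum principles are known. Magnanti [4] replaced the fixed-point theorem by the implicit function theorem and a theorem of the alternative. Ioffe and Tihomirov [5] use their extremal principle for smooth-convex problems. More recently, Kipka and Gupta [6] treated closed state and mixed constraints by nonsmooth analysis and exact penalization. Domínguez Corella and Hernández-Lerma [7] obtain stationarity conditions by differentiating the cost directly.

The simplest existing scheme that we know to be adaptable to the hypotheses of [1] is the one used for continuous systems by Korytowski [8] and by Dmitruk and Osmolovskii [9], who trace it to Dubovickij and Miljutin. Each finite packet of variations defines an auxiliary program. The Fritz John rule is applied to every such program, and a common multiplier is found by the finite intersection property. The Fritz John rule needs its own proof. The elementary one, due to McShane [10], solves a sequence of penalized problems, shows that their solutions converge, and extracts a limit of normalized multipliers.

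We use the compactness of the sphere of multipliers at the start. If there is no multiplier, this gives one finite packet of variations and one positive margin. With that margin, a single minimization yields a contradiction. The family of auxiliary programs, the Fritz John rule, the sequence of penalized problems and the passage to the limit are then unnecessary.

The individual devices are not new. Convex combinations of finitely many controls occur in [2; 5], and those of selections in [1]. Showing that a rich enough packet of variations covers a neighbourhood is the classical plan of Pontrjagin's school, usually completed by separation and by Brouwer's theorem or Newton's method (see the introduction of [9]). Minimizing the distance to an unattainable target plus a small perturbation is the idea of Ekeland [11] and Clarke [12], although Ekeland's principle is not needed here. Theorem 1 below is a finite-dimensional relative of the principle in [5]. Our contribution is the short proof obtained by arranging these ideas in this way.

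Section 2 contains all the analysis. The control problem is stated in Section 3 and the main theorem is proved in Section 4. Section 5 recovers Theorems 4 and 5 of [1], and Section 6 gives an example. The main proof does not depend on these last two sections.

## 2. PRELIMINARY RESULTS

Points of the Euclidean space $E^n$ are column-vectors, while multipliers and gradients are row-vectors. Inequalities between vectors are componentwise. We write $\operatorname{co}$ for the convex hull, $g'$ for the Jacobian matrix and $\partial_i$ for $\partial/\partial t_i$. Cones contain the origin.

**Definition 1.** A convex cone $C\subset E^n$ is a *conical approximation of the first kind* to $A\subset E^n$ at $\hat x\in A$ if every linearly independent family $d_1,\dots,d_N\in C$ admits an $\varepsilon>0$ with
$$\operatorname{co}\{\hat x,\ \hat x+\varepsilon d_1,\dots,\hat x+\varepsilon d_N\}\subset A .$$
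The *dual cone* of $C$ is $DC[C]=\{\beta\mid \beta d\le 0\text{ for all }d\in C\}$.

Carathéodory's reduction removes the requirement of independence.

**Proposition 1.** In the situation of Definition 1, every finite family $d_1,\dots,d_N\in C$ satisfies
$$\hat x+\sum_{i=1}^N t_id_i\in A\quad\text{for all sufficiently small } t_1,\dots,t_N\ge0. \tag{2.1}$$

*Proof.* Take one $\varepsilon$ that serves all the independent subfamilies. Let $d=\sum t_id_i$ with $t\ge0$ and $\sum t_i\le\varepsilon$. Among such representations of $d$, choose one with the fewest nonzero coefficients. Suppose the vectors occurring in it satisfy a nontrivial relation $\sum\alpha_id_i=0$. We may assume $\sum\alpha_i\ge0$. Then $t-\tau\alpha$, with $\tau=\min\{t_i/\alpha_i\mid\alpha_i>0\}$, is a shorter representation of the same kind. Hence these vectors are independent, and $\hat x+d\in A$. □

**Theorem 1.** Let $\hat x\in A\subset E^l$, and let $C\subset E^l$ be a cone in which every finite family satisfies (2.1). Let $\mathcal G$ be a set of maps $E^l\to E^M$, each continuously differentiable in some neighbourhood of $\hat x$, and let $\hat g\in\mathcal G$ vanish at $\hat x$. Suppose that the origin is not an interior point of
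$$R=\bigcup_{x\in A}\operatorname{co}\{g(x)\mid g\in\mathcal G\}.$$
Then there is a row-vector $p\ne0$ such that
$$p\,\hat g'(\hat x)\,d\le0\quad\text{for all }d\in C, \tag{2.2}$$
$$p\,g(\hat x)\le 0\quad\text{for all }g\in\mathcal G. \tag{2.3}$$

*Proof.* Suppose not. Since $0\in C$ and $\hat g(\hat x)=0$, every unit vector $p$ then satisfies $py>2c$ for some $c>0$ and some $y=\hat g'(\hat x)d+g(\hat x)$ with $d\in C$, $g\in\mathcal G$. Finitely many of these open half-spaces cover the unit sphere. Taking the smallest of their constants, we obtain $c>0$ and vectors $y_i=\hat g'(\hat x)d_i+g_i(\hat x)$, $i=1,\dots,N$, such that
$$\max_i\, p\,y_i>2c\quad\text{whenever }\|p\|=1. \tag{2.4}$$

For $t\in E^N$ put
$$x(t)=\hat x+\sum_i t_id_i,\qquad \Phi(t)=\Big(1-\sum_i t_i\Big)\hat g(x(t))+\sum_i t_i\,g_i(x(t)).$$
The map $\Phi$ is continuously differentiable near $0$, with $\Phi(0)=0$ and $\partial_i\Phi(0)=y_i$. Choose $0<r\le1/N$ so small that the cube $T=[0,r]^N$ lies in this neighbourhood and
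$$x(t)\in A,\qquad \|\partial_i\Phi(t)-y_i\|\le c\qquad(t\in T,\ i=1,\dots,N). \tag{2.5}$$
Then $\Phi(T)\subset R$.

By hypothesis there is a point $b\notin R$ with $\|b\|<cr$. Let $t^*$ minimize on $T$ the continuous function
$$P(t)=\|b-\Phi(t)\|+c\sum_i t_i .$$
Since $c\sum t_i^*\le P(t^*)\le P(0)<cr$, each coordinate of $t^*$ can be increased without leaving $T$. Since $\Phi(t^*)\ne b$, the function $P$ is differentiable at $t^*$. Therefore
$$0\le\partial_iP(t^*)=c-p\,\partial_i\Phi(t^*),\qquad\text{where }p=\frac{(b-\Phi(t^*))^{\mathrm T}}{\|b-\Phi(t^*)\|}.$$
By (2.5), $py_i\le2c$ for all $i$. This contradicts (2.4). □

## 3. DISCRETE OPTIMAL CONTROL PROBLEM

The problem and the four assumptions are those of [1]. A process $(x,u)$ consists of states $x_0,\dots,x_K\in E^n$ and controls $u_0,\dots,u_{K-1}\in E^m$. It is *admissible* if
$$x_{k+1}=f_k(x_k,u_k),\quad u_k\in U_k(x_k),\qquad k=0,\dots,K-1, \tag{3.1}$$
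$$x_k\in A_k,\qquad k=0,\dots,K. \tag{3.2}$$
Here the sets $A_k\subset E^n$ and $U_k(x)\subset E^m$, $x\in E^n$, are nonempty. An admissible process $(\hat x,\hat u)$ is *optimal* if it minimizes
$$J(x,u)=\sum_{k=0}^{K-1}h_k(x_k,u_k) \tag{3.3}$$
among admissible processes.

**Assumption 1.** The functions $f_k:E^n\times E^m\to E^n$ and $h_k:E^n\times E^m\to E^1$ are continuously differentiable.

**Assumption 2.** Given $k$, $x\in E^n$, finitely many $u^j\in U_k(x)$ and weights $\theta_j\ge0$ with sum one, there is $u\in U_k(x)$ such that
$$f_k(x,u)=\sum_j\theta_jf_k(x,u^j),\qquad h_k(x,u)\le\sum_j\theta_jh_k(x,u^j).$$

In the terminology of [1], the set $\{(h_k(x,u),f_k(x,u))\mid u\in U_k(x)\}$ is directionally convex in the direction $(-1,0,\dots,0)$.

**Assumption 3.** Each $A_k$ has a conical approximation of the first kind at each of its points.

**Definition 2.** A *selection* of $U_k$ is a map $\omega_k:E^n\to E^m$ with $\omega_k(x)\in U_k(x)$ for all $x$. It is *locally smooth at* $\bar x$ if it is continuously differentiable in a neighbourhood of $\bar x$.

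**Assumption 4.** Whenever $\bar u\in U_k(\bar x)$, some selection of $U_k$ is locally smooth at $\bar x$ and takes the value $\bar u$ there.

## 4. MAXIMUM PRINCIPLE FOR GENERAL CONTROL PROBLEMS

Let $(\hat x,\hat u)$ be optimal. Fix any conical approximations of the first kind $C_k$ to $A_k$ at $\hat x_k$. Fix also any selections $\hat\omega_k$ of $U_k$, locally smooth at $\hat x_k$, with $\hat\omega_k(\hat x_k)=\hat u_k$. For a scalar $\mu$ and row-vectors $\lambda_1,\dots,\lambda_K\in E^n$ define
$$H_{k+1}(x,u)=\mu h_k(x,u)+\lambda_{k+1}f_k(x,u),\qquad \tilde H_{k+1}(x)=H_{k+1}(x,\hat\omega_k(x))$$
for $k=0,\dots,K-1$. By convention, $\lambda_0=0$ and $H_{K+1}=\tilde H_{K+1}=0$.

**Theorem 2** ([1, Theorem 3]). Let Assumptions 1–4 hold and let $(\hat x,\hat u)$ be optimal for (3.1)–(3.3). For every choice of $C_k$ and $\hat\omega_k$ as above, there are $\mu\le0$, row-vectors $\lambda_1,\dots,\lambda_K$ and $\beta_k\in DC[C_k]$, $k=0,\dots,K$, with the following properties.

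(a) The multipliers $\mu,\lambda_1,\dots,\lambda_K$ are not all zero.

(b) The adjoint equation holds:
$$\lambda_k=\frac{\partial}{\partial x}\tilde H_{k+1}(\hat x_k)-\beta_k,\qquad k=0,\dots,K.$$

(c) The maximum condition holds:
$$H_{k+1}(\hat x_k,\hat u_k)=\max_{u\in U_k(\hat x_k)}H_{k+1}(\hat x_k,u),\qquad k=0,\dots,K-1.$$

*Proof.* Put $A=A_0\times\dots\times A_K$ and $C=C_0\times\dots\times C_K$. Proposition 1, applied in each factor, gives (2.1). Write $\hat J=J(\hat x,\hat u)$. Let $\mathcal G$ consist of the following maps of $x=(x_0,\dots,x_K)$:
$$g_{\omega,a}(x)=\begin{pmatrix}\sum_k h_k(x_k,\omega_k(x_k))-\hat J+a\\ f_0(x_0,\omega_0(x_0))-x_1\\ \vdots\\ f_{K-1}(x_{K-1},\omega_{K-1}(x_{K-1}))-x_K\end{pmatrix}. \tag{4.1}$$
Here $a\ge0$, and each $\omega_k$ is a selection of $U_k$ locally smooth at $\hat x_k$. Each of these maps is continuously differentiable near $\hat x$, and $\hat g=g_{\hat\omega,0}$ vanishes at $\hat x$.

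No point $(-\varepsilon,0,\dots,0)$ with $\varepsilon>0$ lies in $R$. Indeed, suppose it equals a convex combination $\sum_j\theta_jg_{\omega^j,a_j}(x)$ with $x\in A$. Apply Assumption 2 at each stage to the controls $\omega_k^j(x_k)$. This gives $u_k\in U_k(x_k)$ with $f_k(x_k,u_k)=x_{k+1}$ and $J(x,u)\le\hat J-\varepsilon$, contrary to optimality.

Theorem 1 now provides $p=(\mu,\lambda_1,\dots,\lambda_K)\neq0$, which is (a). For this $p$,
$$p\,g_{\omega,a}(x)=\mu(a-\hat J)+\sum_{k=0}^{K-1}H_{k+1}(x_k,\omega_k(x_k))-\sum_{k=1}^K\lambda_kx_k .$$
The gradient of $p\hat g$ with respect to $x_k$ at $\hat x$ is thus
$$\beta_k:=\frac{\partial}{\partial x}\tilde H_{k+1}(\hat x_k)-\lambda_k .$$
Taking $d=(0,\dots,d_k,\dots,0)$ with $d_k\in C_k$ in (2.2) shows that $\beta_k\in DC[C_k]$. This is (b).

Inequality (2.3) for $g_{\hat\omega,1}$ reads $\mu\le0$. Finally, let $u\in U_k(\hat x_k)$. Obtain $\omega$ from $\hat\omega$ by replacing $\hat\omega_k$ with a selection, locally smooth at $\hat x_k$, that takes the value $u$ there. Inequality (2.3) for $g_{\omega,0}$ reads
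$$H_{k+1}(\hat x_k,u)-H_{k+1}(\hat x_k,\hat u_k)\le0,$$
which is (c). □

**Remark 1.** Assumption 4 was used only at $\bar x=\hat x_k$, and Assumption 2 only for $x\in A_k$. Intersecting $A_k$ with a ball about $\hat x_k$ preserves (2.1). It is therefore enough to assume directional convexity near $\hat x_k$, and optimality among admissible processes whose trajectories are near $\hat x$.

**Remark 2.** Assumption 1 served only to make the maps (4.1) smooth. For constant regions $U_k$ one may use constant selections throughout. It then suffices that $f_k$ and $h_k$ be continuously differentiable in $x$ for each fixed $u\in U_k$, as also noted in [1, Remark 3].

## 5. MAXIMUM PRINCIPLE FOR EXPLICIT CONTROL PROBLEMS

Now let the nonempty constraining sets be
$$U_k(x)=\{u\mid Q_k(x,u)=0,\ q_k(x,u)\le0\},\qquad A_k=\{x\mid S_k(x)=0,\ s_k(x)\le0\}, \tag{5.1}$$
where $Q_k,q_k,S_k,s_k$ are continuously differentiable vector functions. A component of $q_k$ or $s_k$ is *active* at a point if it vanishes there. As in [1], Assumptions 3 and 4 are replaced by the following one.

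**Assumption 5.** Whenever $u\in U_k(x)$, the gradients with respect to $u$ of the components of $Q_k$ and of the active components of $q_k$ are linearly independent at $(x,u)$.

**Proposition 2.** Assumption 5 implies Assumption 4. The selection can be chosen so that, near $\bar x$, both $Q_k$ and the components of $q_k$ active at $(\bar x,\bar u)$ vanish along it.

*Proof.* Collect these functions in a vector $\Gamma$ and put $B=\partial\Gamma(\bar x,\bar u)/\partial u$. The matrix $BB^{\mathrm T}$ is invertible. By the implicit function theorem, the equation $\Gamma(x,\bar u+B^{\mathrm T}\eta)=0$ has a continuously differentiable solution $\eta(x)$ near $\bar x$ with $\eta(\bar x)=0$. Put $\omega_k(x)=\bar u+B^{\mathrm T}\eta(x)$, or $\omega_k(x)=\bar u$ if $\Gamma$ has no components. The inactive inequalities persist in a neighbourhood of $\bar x$. Outside it, choose $\omega_k(x)\in U_k(x)$ arbitrarily. □

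In the next two statements, functions of stage $k$ (including $H_{k+1}$) and their derivatives are evaluated at $(\hat x_k,\hat u_k)$. Terms involving the control are absent for $k=K$.

**Theorem 3** ([1, Theorem 4]). Let Assumptions 1, 2 and 5 hold, and let $(\hat x,\hat u)$ be optimal for (3.1)–(3.3) with the sets (5.1). Then there are $\mu\le0$, row-vectors $\lambda_k,\psi_k,\nu_k$ and $m\times n$ matrices $W_k$ with the following properties.

(a) The multipliers $\mu,\lambda_k,\psi_k,\nu_k$ are not all zero.

(b) For $k=0,\dots,K$,
$$\lambda_k=\frac{\partial H_{k+1}}{\partial x}+\frac{\partial H_{k+1}}{\partial u}W_k+\psi_kS_k'+\nu_ks_k'.$$

(c) The maximum condition of Theorem 2 holds.

(d) $\nu_k\le0$ and $\nu_ks_k=0$ for $k=0,\dots,K$.

(e) For $k=0,\dots,K-1$ and every active component $q_k^j$,
$$\frac{\partial Q_k}{\partial x}+\frac{\partial Q_k}{\partial u}W_k=0,\qquad \frac{\partial q^j_k}{\partial x}+\frac{\partial q^j_k}{\partial u}W_k=0.$$

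*Proof.* Take $\hat\omega_k$ from Proposition 2 and put $W_k=\hat\omega_k'(\hat x_k)$. Differentiating the constraints that vanish along $\hat\omega_k$ gives (e).

Let $S(x)$ and $s(x)$ collect the vectors $S_k(x_k)$ and $s_k(x_k)$. We apply Theorem 1, with $A=C=E^{n(K+1)}$, to the maps
$$x\mapsto\big(g_{\omega,a}(x),\ S(x),\ s(x)+\sigma\big),\qquad \sigma\ge0.$$
The distinguished map has $\omega=\hat\omega$, $a=0$ and $\sigma=-s(\hat x)$. If a convex combination of these maps equals $(-\varepsilon,0,\dots,0)$ at $x$, then $S(x)=0$ and $s(x)\le0$. So $x$ satisfies (3.2), and $\varepsilon>0$ is excluded as in Theorem 2. We obtain $p=(\mu,\lambda,\psi,\nu)\ne0$, which is (a).

Since $C$ is the whole space, (2.2) is an equality, and it gives (b). Varying $a$ and $\omega$ in (2.3) gives $\mu\le0$ and (c), as before. Varying $\sigma$ gives $\nu(s(\hat x)+\sigma)\le0$ for all $\sigma\ge0$. Hence $\nu\le0$ and $\sum_k\nu_ks_k(\hat x_k)\le0$. Every term of this sum is nonnegative, so (d) follows. □

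**Theorem 4** ([1, Theorem 5]). In addition to the hypotheses of Theorem 3, suppose that for each $k$ the gradients of the active components of $s_k$ at $\hat x_k$ are linearly independent. Then the multipliers $\mu,\lambda_k,\psi_k$ of Theorem 3 are not all zero. Moreover, there are row-vectors $\zeta_k,\xi_k$, $k=0,\dots,K-1$, such that
$$\frac{\partial H_{k+1}}{\partial u}+\zeta_k\frac{\partial Q_k}{\partial u}+\xi_k\frac{\partial q_k}{\partial u}=0,\qquad\xi_k\le0,\qquad\xi_kq_k=0, \tag{5.2}$$
$$\lambda_k=\frac{\partial H_{k+1}}{\partial x}+\zeta_k\frac{\partial Q_k}{\partial x}+\xi_k\frac{\partial q_k}{\partial x}+\psi_kS_k'+\nu_ks_k', \tag{5.3}$$
while $\lambda_K=\psi_KS_K'+\nu_Ks_K'$.

*Proof.* If all $\mu,\lambda_k,\psi_k$ vanished, condition (b) of Theorem 3 would give $\nu_ks_k'=0$. By (d) and the independence hypothesis, all $\nu_k$ would vanish too, contradicting (a).

Fix $k<K$ and apply Theorem 1 at $\hat u_k$, with $A=C=E^m$, to the maps
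$$u\mapsto\big(H_{k+1}(\hat x_k,\hat u_k)-H_{k+1}(\hat x_k,u)+a,\ \ Q_k(\hat x_k,u),\ \ q_k(\hat x_k,u)+\sigma\big),\qquad a\ge0,\ \sigma\ge0.$$
The distinguished map has $a=0$ and $\sigma=-q_k(\hat x_k,\hat u_k)$. By (c), no convex combination takes a value $(-\varepsilon,0,0)$ with $\varepsilon>0$. As in the preceding proof, we get $(\mu',\zeta_k,\xi_k)\ne0$ with $\mu'\le0$, $\xi_k\le0$, $\xi_kq_k=0$ and
$$-\mu'\frac{\partial H_{k+1}}{\partial u}+\zeta_k\frac{\partial Q_k}{\partial u}+\xi_k\frac{\partial q_k}{\partial u}=0.$$
Assumption 5 excludes $\mu'=0$, and scaling to $\mu'=-1$ gives (5.2).

Multiply the first equation of (5.2) on the right by $W_k$. Since $\xi_k$ vanishes on inactive components, (e) yields
$$\frac{\partial H_{k+1}}{\partial u}W_k=\zeta_k\frac{\partial Q_k}{\partial x}+\xi_k\frac{\partial q_k}{\partial x}.$$
Substitution in (b) gives (5.3). The formula for $\lambda_K$ is (b) for $k=K$. □

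## 6. EXAMPLE

The following example shows why Theorem 2 is stated for every choice of the selections. Take $K=2$, $n=m=1$, a real parameter $\alpha$, and
$$f_0=f_1=u,\qquad h_0=0,\qquad h_1=\alpha x+u,$$
$$U_0(x)=[0,1],\qquad U_1(x)=[-|x|,|x|],\qquad A_0=\{0\},\qquad A_1=A_2=E^1.$$
Assumptions 1–4 hold, since the selections $\theta x$, $|\theta|\le1$, fill the graph of $U_1$. An admissible process has cost $\alpha u_0+u_1$ with $|u_1|\le u_0\le 1$. The zero process is therefore optimal exactly when $\alpha\ge1$. Along this process $U_1$ shrinks to a point.

Test the zero process with $C_k=A_k$, $\hat\omega_0=0$ and $\hat\omega_1(x)=\theta x$. Condition (b) of Theorem 2 gives $\lambda_2=0$ and $\lambda_1=\mu(\alpha+\theta)$. By (a) we may take $\mu=-1$, and (c) becomes $\alpha+\theta\ge0$. Thus the multipliers depend on the selection, and the conditions for all these selections together give exactly the criterion $\alpha\ge1$.

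## 7. CONCLUSIONS

Under Assumptions 1–4, the maximum principle of [1] follows from one finite cover of a sphere and the first-order condition for one minimum on a cube. Directional convexity enters only once, to turn a convex combination of selections into an admissible control. With slack variables, the same argument handles explicit constraints under the independence conditions of Section 5, where the implicit function theorem serves only to construct the selections.
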